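# The computational threshold of Bayes-optimal linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fisher's criterion and the trace-ratio criterion are substitutes for finding the $d$ linear features with the smallest classification error. We determine when features with small error can be found in polynomial time, for $G$ Gaussian groups with a common covariance. When $d\ge(\log G)^{3/2}$, there is a threshold at optimal error $(\log G)^{-1/2+o(1)}$. Below it, a reweighting algorithm finds exactly $d$ features with vanishing error. Above it, no polynomial-time algorithm can guarantee even one per cent accuracy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $d=(\log G)^b$ with $1<b<3/2$, the threshold is $\exp\{-\Theta(\log^3G/d^2)\}$. If the benchmark is evaluated at slightly higher noise, the algorithm has an approximation ratio that is independent of $G$ and of optimal order.

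**KEYWORDS** Bayes error; computational threshold; dimension reduction; Fantope; multigroup LDA

## 1. Introduction

Multigroup linear discriminant analysis (LDA) replaces an observation $X\in\mathbb R^p$ by $d$ features $V^{\mathrm T}X$, from which its group $Y\in\{1,\dots,G\}$ is predicted. Li and Lei [1] used the Fantope to build sparse versions of the two classical choices,

$$V_{\rm f}=\arg\max_V \mathrm{Tr}\{(V^{\mathrm T}\Sigma_wV)^{-1}V^{\mathrm T}\Sigma_bV\},\qquad V_t=\arg\max_{V^{\mathrm T}V=I_d}\frac{\mathrm{Tr}(V^{\mathrm T}\Sigma_bV)}{\mathrm{Tr}(V^{\mathrm T}\Sigma_wV)}.\tag{1}$$

They compared the two by misclassification error and found that neither dominates. Behind this comparison is a more basic question. Let $R(V)$ be the Bayes error based on $V^{\mathrm T}X$. How close can an efficient method come to

$$R_d^*=\min\{R(V):V\in\mathbb R^{p\times d}\}\,?\tag{2}$$

For Gaussian groups, $V_{\rm f}$ solves (2) when $d\ge\mathrm{rank}(\Sigma_b)$. For smaller $d$ the problem is difficult even with known parameters. Schervish [2] treated three groups. Hamsici and Martinez [3] solved the case $d=1$ using one convex program for each ordering of the projected means, of which there can be factorially many.

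Other work changes the criterion, for example to weighted pairwise distances [4], the smallest pairwise distance [5], or mutual information [6,7]. Fano's inequality shows that an exact maximizer of mutual information has vanishing error if $R_d^*=o(1/\log G)$. General rounding results for the Fantope [8] add a number of features of the order of the square root of the number of criteria. With one criterion per pair of groups, this is of order $G$. We know of no earlier matching upper and lower bounds for approximating (2).

We obtain such bounds without adding any features.

- For $d\ge(\log G)^{3/2}$, vanishing error is attainable in polynomial time if $R_d^*=o(1/\sqrt{\log G})$. Any fixed positive accuracy is NP-hard to guarantee, under randomized reductions, once the bound on $R_d^*$ is of larger order than $\sqrt{\log\log G/\log G}$.
- The exponent $3/2$ is sharp. For $d=(\log G)^b$ with $1<b<3/2$, the threshold falls to $\exp\{-\Theta(\log^3G/d^2)\}$.
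- If the benchmark has its noise variance inflated by $1+O(\gamma)$, the best polynomial-time approximation ratio is of order $1/\gamma$ for each small fixed $\gamma$, provided $d$ is at least a large multiple of $\gamma^{-1}\log G$.

Neither criterion in (1) reaches the first threshold, and neither does exact maximization of mutual information.

Section 2 presents the method and its theory, and Section 3 specifies the algorithms. Section 4 gives examples on which existing criteria fail. Proofs are in the appendix.

### Notations

We assume $\mathbb P(Y=y)=\pi_y$ and $(X\mid Y=y)\sim N(\mu_y,\Sigma_w)$, with $\Sigma_w\succ0$, $G\ge2$ and $d<p$. Put $\mu=\mathbb EX$, $\Sigma_b=\mathrm{Cov}(\mu_Y)$, $\nu_y=\Sigma_w^{-1/2}(\mu_y-\mu)$ and $\delta_{yj}=\nu_y-\nu_j$. The number $\Delta\ge1$ bounds every $\|\delta_{yj}\|$. The parameters are known except in Section 2.3.

We write $R(V;\lambda)$ and $R_d^*(\lambda)$ for $R(V)$ and $R_d^*$ when $\Sigma_w$ is replaced by $\Sigma_w/\lambda$. Throughout, $\langle A,B\rangle=\mathrm{Tr}(A^{\mathrm T}B)$, $\Phi$ is the standard normal distribution function, and $Z,Z'$ are independent standard normal vectors. Logarithms are natural, and $C,c>0$ are absolute constants that may change between lines.

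## 2. Method and theory

### 2.1. Reweighted LDA

*Relaxation stage*

For $H\succeq0$, consider observing $H^{1/2}\nu_Y+Z$, and let $f_y$ be its density given $Y=y$. For group weights $0\le\rho\le\pi$, put $f=\sum_y\rho_yf_y$ and $w_y=\rho_yf_y/f$. The weighted error and conditional entropy are

$$\mathcal R_\rho(H)=\int f\,(1-\max_yw_y),\qquad \mathcal E_\rho(H)=-\int f\sum_yw_y\log w_y .$$

They satisfy $\mathcal R_\rho\le\mathcal E_\rho$. If $P$ is the orthogonal projection onto the columns of $\Sigma_w^{1/2}V$, then $R(V;\lambda)=\mathcal R_\pi(\lambda P)$.

Let $\Gamma=\frac12\sum_{y,j}w_yw_j\delta_{yj}\delta_{yj}^{\mathrm T}$ be the posterior covariance of $\nu_Y$, and let $M_\rho(H)=\int f\,\Gamma$. It is known [9,10] that

$$\nabla\mathcal E_\rho(H)=-\tfrac12M_\rho(H),\qquad \nabla^2\mathcal E_\rho(H)[A,A]=\tfrac12\int f\,\mathrm{Tr}(A\Gamma A\Gamma)\ge0.\tag{3}$$

These formulas extend to singular $H$ by continuity. Thus $\mathcal E_\rho$ is convex. Local search over projections of rank $d$ gives a first-order certificate against a slightly smaller Fantope.

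**Lemma 2.1:** *Let $0<\epsilon<1/2$, $L=\log(G\Delta/\epsilon)$ and $d\ge16L$. Algorithm 1 returns a projection $P$ of rank $d$ such that*

$$\langle M_\rho(P),H-P\rangle\le2\epsilon\quad\text{whenever }0\preceq H\preceq I,\ \ \mathrm{Tr}(H)\le d-16L .$$

*Reweighting stage*

A group that cannot be classified costs at most one unit of error but up to about $\log G$ units of entropy. A few such groups can therefore mislead the first stage. We compute the scores

$$z_y=\tfrac12\sum_j\|P\delta_{yj}\|^2\int f\,w_yw_j,\tag{4}$$

subtract a multiple of $z$ from $\rho$, and repeat. The output is the best projection encountered.

**Theorem 2.2:** *Let $16L/d\le\gamma<1$. Algorithm 2 runs in time polynomial in $p,G,\Delta$ and $1/\epsilon$. With probability at least $1-\epsilon$, it returns $\hat V\in\mathbb R^{p\times d}$ with*

$$R(\hat V)\le\frac4\gamma\,R_d^*\big((1-\gamma)^3\big)+4\epsilon .$$

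The change of noise level can be removed at a price governed by $\gamma\sqrt{\log G}$.

**Theorem 2.3:** *Let $L=\log(2G\Delta/\epsilon)$ and $16L/d\le\gamma\le1/4$. Run Algorithm 2 with $(1-\gamma)^3\Sigma_w$ in place of $\Sigma_w$. With probability at least $1-\epsilon$, its output satisfies, in the original model,*

$$R(\hat V)\le\Phi\Big(\Phi^{-1}\big(4R_d^*/\gamma+4\epsilon\big)+17\gamma\sqrt L\Big)+\epsilon,$$

*where $\Phi^{-1}(x)=\infty$ for $x\ge1$.*

**Remark 2.1:** Several ingredients come from elsewhere. Lemma 2.1 sums second-order conditions, as in analyses of low-rank semidefinite programming [11]. The reweighting follows the local-ratio method [12] and filtering in robust estimation [13]. Errors are converted into entropies by reverse hypercontractivity [14], a device of Liu, van Handel and Verdú [15]. The passage to Theorem 2.3 is a form of sample amplification [16].

### 2.2. Computational lower bounds

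Below, $d$ and $\alpha$ are functions of $G$ that are computable in polynomial time.

**Theorem 2.4:** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm solves either problem below, even with equal priors and $\Delta\le G^3$.*

*(a) Distinguish $R_d^*(1-\alpha/K)\le\alpha$ from $R_d^*\ge1-\epsilon$. Here $\epsilon\in(0,1/2)$ is fixed, $K=K(\epsilon)$ is sufficiently large, and*

$$K\sqrt{\frac{\log\log G}{\log G}}\le\alpha\le\frac12,\qquad \frac{K\log G}{\alpha}\le d\le G^{1/50}.$$

*(b) Distinguish $R_d^*\le e^{-c\tau}$ from $R_d^*\ge1-C/\tau$, where $\tau=\min\{d,\ \log^3G/d^2\}\to\infty$.*

Since $R(V)$ can be estimated by simulation, finding a good projection is at least as hard as these decision problems. In particular, part (a) shows that the ratio $1/\gamma$ in Theorem 2.2 has the optimal order.

Consider instances with $\Delta\le G^3$ and $R_d^*\le\alpha$, as $G\to\infty$. Call $\alpha$ *easy* if a randomized polynomial-time algorithm attains $R(\hat V)\to0$ on all of them. Call $\alpha$ *hard* if attaining $R(\hat V)\le1-\epsilon$, for any fixed $\epsilon>0$, would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

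**Corollary 2.5:** *(i) Let $(\log G)^{3/2}\le d\le G^{1/50}$. Then $\alpha$ is easy if $\alpha\sqrt{\log G}\to0$, and hard if $\alpha\sqrt{\log G/\log\log G}\to\infty$.*

*(ii) Let $d=\lceil(\log G)^b\rceil$ with $1<b<3/2$. Then $\alpha$ is easy if $\alpha\le\exp\{-C(\log G)^{3-2b}\}$, and hard if $\alpha\ge\exp\{-c(\log G)^{3-2b}\}$.*

### 2.3. Sparse high dimensional data

The method can follow any sparse estimate $B\in\mathbb R^{p\times r}$ of the full Fisher subspace, such as those of [1,17]. Suppose $B$ has rank $r$, with $d<r\le G$. Its deficit in Fisher's criterion is

$$D(B)=\mathrm{Tr}(\Sigma_w^{-1}\Sigma_b)-\mathrm{Tr}\{(B^{\mathrm T}\Sigma_wB)^{-1}B^{\mathrm T}\Sigma_bB\}.$$

**Proposition 2.6:** *Assume equal priors. Fit the means and pooled covariance of $B^{\mathrm T}X$ from $n_0\ge2$ observations per group, independent of $B$. Let $\hat R(A)$ be the Bayes error of $A\in\mathbb R^{r\times d}$ in the fitted model. With probability at least $1-4e^{-G}$,*

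$$\sup_A|\hat R(A)-R(BA)|\le C\sqrt{d/n_0},\qquad \min_A\hat R(A)\le R_d^*+\sqrt{D(B)}+C\sqrt{d/n_0}.$$

Hence the easy part of Corollary 2.5(i) holds with estimated parameters if $D(B)\log G\to0$ and $n_0/(d\log G)\to\infty$. The output $B\hat A$ uses only the variables selected by $B$.

## 3. Algorithms

### 3.1. Local search for fixed weights

For unit vectors $u\in\mathrm{range}(P)$ and $v\in\ker(P)$, put $u_\theta=u\cos\theta+v\sin\theta$ and $P^{u,v}_\theta=P-uu^{\mathrm T}+u_\theta u_\theta^{\mathrm T}$. Let $K_0=C\Delta^6$ with $C$ sufficiently large, $\eta=\epsilon/(18d)$ and $\theta=\eta/K_0$.

**Algorithm 1** Relaxation stage. Start from any projection $P$ of rank $d$.

1. Estimate $M_\rho(P)$ by $\hat M\succeq0$, within $\eta$ in operator norm.
2. Let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $P\hat MP$ on $\mathrm{range}(P)$. Let $v$ be a leading eigenvector of $(I-P)\hat M(I-P)$ on $\ker(P)$. Let $(u_0,v_0)$ be a leading singular pair of $P\hat M(I-P)$.
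3. For each pair $(u_0,v_0),(u_1,v),\dots,(u_d,v)$, estimate within $K_0\theta^3/2$ the decrease in $\mathcal E_\rho$ under the rotations by $\pm\theta$.
4. If some estimate exceeds $K_0\theta^3$, make that rotation and go to step 1. Otherwise return $P$.

### 3.2. Updating the weights

**Algorithm 2** Reweighted LDA. Start from $\rho=\pi$.

1. Run Algorithm 1 and store its output $P$.
2. Estimate (4) by $\hat z\ge0$, with $\|\hat z-z\|_1\le\epsilon$ and $\hat z_y=0$ whenever $\rho_y=0$.
3. If $\hat z\ne0$, replace $\rho$ by $\rho-t\hat z$, using the largest $t$ that keeps it non-negative. If $\hat z\neq0$ and $\rho\ne0$, go to step 1.
4. Estimate $\mathcal R_\pi(P)$ within $\epsilon/2$ for every stored $P$. Return $\Sigma_w^{-1/2}U$, where $U$ is an orthonormal basis for the best one.

Each rotation lowers $\mathcal E_\rho\in[0,\log G]$ by at least $K_0\theta^3/2$. Each weight update removes a group, so there are at most $G$ rounds. Every estimated quantity is the expectation of a variable bounded by $\Delta^2$ or $1+\log G$. By Hoeffding's inequality, polynomially many simulations make all estimates accurate with probability at least $1-\epsilon$. Lemma 2.1 and the proofs below refer to this event.

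## 4. Examples

### 4.1. Fisher and trace-ratio LDA

Take equal priors, $\Sigma_w=I_{G-1}$, $\mu_1=0$ and

$$\mu_{y+1}=\frac1y\sum_{j\le y}\mu_j+G^2e_y .$$

The centred coordinates are Helmert contrasts. Hence $\Sigma_b$ is diagonal, with increasing entries $G^3y/(y+1)$, and both criteria in (1) select the last $d$ coordinates. The first $G-d$ means coincide there, so both have error at least $1-(d+1)/G$.

Along the direction $(1,2,\dots,G-1)$, consecutive means are at least $\sqrt G$ apart. Thus $R_1^*\le e^{-G/8}$.

### 4.2. Maximal mutual information

**Proposition 4.1:** *Let $0<a<1$, $b\ge3/2$ and $d=\lceil(\log G)^b\rceil$. There are instances with $R_d^*\le(\log G)^{-a}$ on which every maximizer of $I(Y;V^{\mathrm T}X)$ over $V\in\mathbb R^{p\times d}$ has error $1-o(1)$.*

For $1/2<a<1$, reweighted LDA has error $o(1)$ on these instances.

## 5. Discussion

The limit on efficient discriminant analysis has two sources. The error of a many-group Gaussian problem can move from near one to near zero over a relative change in signal strength of order $1/\sqrt{\log G}$, and no faster. Passing from the Fantope to rank $d$ costs a relative change of order $\log G/d$. These two scales give the exponents $1/2$ and $3/2$.

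A factor $\sqrt{\log\log G}$ remains between the bounds in Corollary 2.5(i). Our upper bounds need $d$ to be at least of order $\log G$, and they use the Gaussian model. The running time is a polynomial of high degree, and we have not tested the method numerically.

## References

[1] Li Y, Lei J. Sparse subspace linear discriminant analysis. Statistics. 2018;52:782–800.

[2] Schervish MJ. Linear discrimination for three known normal populations. J Stat Plan Inference. 1984;10:167–175.

[3] Hamsici OC, Martinez AM. Bayes optimality in linear discriminant analysis. IEEE Trans Pattern Anal Mach Intell. 2008;30:647–657.

[4] Loog M, Duin RPW, Haeb-Umbach R. Multiclass linear dimension reduction by weighted pairwise Fisher criteria. IEEE Trans Pattern Anal Mach Intell. 2001;23:762–766.

[5] Bian W, Tao D. Max-min distance analysis by using sequential SDP relaxation for dimension reduction. IEEE Trans Pattern Anal Mach Intell. 2011;33:1037–1050.

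[6] Torkkola K. Feature extraction by non-parametric mutual information maximization. J Mach Learn Res. 2003;3:1415–1438.

[7] Chen M, Carson W, Rodrigues M, et al. Communications inspired linear discriminant analysis. ICML; 2012.

[8] Tantipongpipat U, Samadi S, Singh M, et al. Multi-criteria dimensionality reduction with applications to fairness. NeurIPS; 2019.

[9] Palomar DP, Verdú S. Gradient of mutual information in linear vector Gaussian channels. IEEE Trans Inf Theory. 2006;52:141–154.

[10] Payaró M, Palomar DP. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans Inf Theory. 2009;55:3613–3628.

[11] Mei S, Misiakiewicz T, Montanari A, et al. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT; 2017.

[12] Bar-Yehuda R, Even S. A local-ratio theorem for approximating the weighted vertex cover problem. Ann Discrete Math. 1985;25:27–46.

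[13] Diakonikolas I, Kamath G, Kane D, et al. Robust estimators in high dimensions without the computational intractability. SIAM J Comput. 2019;48:742–864.

[14] Borell C. Positivity improving operators and hypercontractivity. Math Z. 1982;180:225–234.

[15] Liu J, van Handel R, Verdú S. Second-order converses via reverse hypercontractivity. Math Stat Learn. 2019;2:103–163.

[16] Axelrod B, Garg S, Sharan V, et al. Sample amplification: increasing dataset size even when learning is impossible. ICML; 2020.

[17] Gaynanova I, Booth JG, Wells MT. Simultaneous sparse estimation of canonical vectors in the $p\gg N$ setting. J Am Stat Assoc. 2016;111:696–706.

[18] Polyanskiy Y, Poor HV, Verdú S. Channel coding rate in the finite blocklength regime. IEEE Trans Inf Theory. 2010;56:2307–2359.

[19] Moshkovitz D, Raz R. Two-query PCP with subconstant error. J ACM. 2010;57(5):29.

[20] Dinur I, Steurer D. Analytical approach to parallel repetition. STOC; 2014.

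[21] Lund C, Yannakakis M. On the hardness of approximating minimization problems. J ACM. 1994;41:960–981.

[22] Guruswami V. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. Algorithmica. 2004;38:451–469.

## Appendix

### Upper bounds

**Proof of Lemma 2.1:** Write $M=M_\rho(P)$ and $W=\mathrm{Tr}(P\Gamma)$. Jensen's inequality gives $e^{W/4}\le\sum_{y,j}w_yw_je^{\|P\delta_{yj}\|^2/8}$. Also,

$$\int fw_yw_j\le\int\sqrt{\rho_yf_y\rho_jf_j}=\sqrt{\rho_y\rho_j}\,e^{-\|P\delta_{yj}\|^2/8}.$$

Therefore

$$\int f\,e^{W/4}\le\Big(\sum_y\sqrt{\rho_y}\Big)^2\le G.\tag{A1}$$

For a pair $(u,v)$, put $g(\theta)=\mathcal E_\rho(P^{u,v}_\theta)$. By (3),

$$g'(0)=-u^{\mathrm T}Mv,\qquad g''(0)=u^{\mathrm T}Mu-v^{\mathrm T}Mv+\int f\{(u^{\mathrm T}\Gamma u)(v^{\mathrm T}\Gamma v)+(u^{\mathrm T}\Gamma v)^2\}.$$

If $U_\theta$ is an orthonormal basis in which only the first column $u_\theta$ moves, then

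$$g(\theta)=\sum_y\rho_y\,\mathbb E\log\sum_j\frac{\rho_j}{\rho_y}\exp\{-\tfrac12\|U_\theta^{\mathrm T}\delta_{yj}\|^2-Z^{\mathrm T}U_\theta^{\mathrm T}\delta_{yj}\}.$$

The first three derivatives of each exponent are bounded by $4\Delta^2+\Delta|Z_1|$. Hence $|g''|,|g'''|\le K_0$.

At termination, $g(\pm\theta)\ge g(0)-2K_0\theta^3$ for every tested pair. Taylor's formula gives $|g'(0)|\le3\eta$ and $g''(0)\ge-5\eta$. Let $N=P\hat MP+(I-P)\hat M(I-P)$. The first bound, applied to $(u_0,v_0)$, gives $\|N-M\|_{op}\le5\eta$.

Put $m_i=u_i^{\mathrm T}\hat Mu_i$ for $1\le i\le d$, and $m_0=v^{\mathrm T}\hat Mv\ge0$. The second bound and Cauchy–Schwarz give

$$m_0-m_i\le7\eta+2\int f\,(u_i^{\mathrm T}\Gamma u_i)(v^{\mathrm T}\Gamma v).$$

Now $W\le8L+2e^{W/4-2L}$ and $v^{\mathrm T}\Gamma v\le\Delta^2/2$. Summing over $i$ and using (A1),

$$\sum_{i=1}^d(m_0-m_i)_+\le16Lm_0+8d\eta+2G\Delta^2e^{-2L}.$$

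For $0\preceq H\preceq I$,

$$\langle N,H\rangle\le m_0\mathrm{Tr}(H)+\sum_{i=1}^d(m_i-m_0)_+=\langle N,P\rangle+m_0\{\mathrm{Tr}(H)-d\}+\sum_{i=1}^d(m_0-m_i)_+ .$$

Replacing $N$ by $M$ costs at most $10d\eta$. If $\mathrm{Tr}(H)\le d-16L$, we obtain $\langle M,H-P\rangle\le18d\eta+2\epsilon^2/G\le2\epsilon$. ■

**Lemma A.1:** *Suppose a classifier for the observation associated with $(1-\gamma)H$ has error $r_y$ in group $y$. Then, for every $\rho$,*

$$\mathcal E_\rho(H)\le\frac1\gamma\sum_y\rho_y\log\frac1{1-r_y}.$$

**Proof:** Let $D_y$ be the decision regions, and put $q_y(x)=\mathbb P(\sqrt{1-\gamma}\,x+\sqrt\gamma Z'\in D_y)$. These numbers sum to one. By Gibbs' inequality, $\mathcal E_\rho(H)\le-\sum_y\rho_y\mathbb E\log q_y(H^{1/2}\nu_y+Z)$.

Reverse hypercontractivity [14] states that, for a measurable set $D$,

$$\mathbb E\log\mathbb P(\sqrt{1-\gamma}Z+\sqrt\gamma Z'\in D\mid Z)\ge\gamma^{-1}\log\mathbb P(Z\in D).$$

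Apply it to $D=D_y-\sqrt{1-\gamma}H^{1/2}\nu_y$. ■

**Proof of Theorem 2.2:** Let $P^*$ attain $R_d^*((1-\gamma)^3)$, and let $r_y$ be the group errors of its Bayes rule. Put $T=\{y:r_y\le1/2\}$ and $H^*=(1-\gamma)^2P^*$. Write $\rho_T$ for $\rho$ restricted to $T$. For every $\rho\le\pi$, Lemma A.1 and the definition of $T$ give

$$\mathcal E_{\rho_T}(H^*)\le\frac2\gamma\sum_{y\in T}\pi_yr_y,\qquad \pi(T^c)\le2\sum_{y\notin T}\pi_yr_y.\tag{A2}$$

Call a round with weights $\rho$ and output $P$ *successful* if $\mathcal E_{\rho_T}(P)\le\mathcal E_{\rho_T}(H^*)+3\epsilon$. We show that any other round takes a fraction at least $\gamma/2$ of its removed weight from $T^c$.

Put $M=M_\rho(P)$, $M_T=M_{\rho_T}(P)$ and $s=\langle M,P\rangle=\sum_yz_y$. Then

$$\tfrac12\sum_{y,j\in T}\delta_{yj}\delta_{yj}^{\mathrm T}\int fw_yw_j\ \preceq\ M_T\ \preceq\ M.\tag{A3}$$

The right inequality is the law of total covariance. The left one holds because $M_T$ is the same expression with its integrand divided by $\sum_{y\in T}w_y\le1$.

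In an unsuccessful round, convexity of $\mathcal E_{\rho_T}$ gives $\langle M_T,P\rangle\le\langle M_T,H^*\rangle-6\epsilon$. Lemma 2.1 applies to $(1-\gamma)P^*$, so

$$\langle M_T,P\rangle\le\langle M,H^*\rangle-6\epsilon\le(1-\gamma)(s+2\epsilon)-6\epsilon\le(1-\gamma)s-4\epsilon .$$

The left inequality in (A3) gives $s-\langle M_T,P\rangle\le2z(T^c)$. Hence $z(T^c)\ge\gamma s/2+2\epsilon$. It follows that $\hat z\ne0$ and $\hat z(T^c)\ge\frac\gamma2\|\hat z\|_1$, as claimed.

If no round is successful, all weight is removed. Then $1\le2\pi(T^c)/\gamma$, and the theorem follows from (A2).

Otherwise, consider the first successful round. Its weights satisfy $\|\pi-\rho\|_1\le\frac2\gamma(\pi-\rho)(T^c)$. Adding $\rho(T^c)$ gives $\|\pi-\rho_T\|_1\le\frac2\gamma\pi(T^c)$. Using the Bayes rule for $\rho_T$, and then (A2),

$$\mathcal R_\pi(P)\le\|\pi-\rho_T\|_1+\mathcal E_{\rho_T}(P)\le\frac4\gamma\sum_y\pi_yr_y+3\epsilon .$$

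The final selection adds at most $\epsilon$. ■

**Lemma A.2:** *For $H\succeq0$, $b>0$ and $L\ge\log(G/\epsilon)$,*

$$\mathcal R_\pi(H)\le\Phi\Big(\Phi^{-1}\{\mathcal R_\pi((1+b)H)\}+b\sqrt{8L}\Big)+\epsilon .$$

**Proof:** Put $m_y=H^{1/2}\nu_y$. Adding and subtracting $Z'$ from the observation gives $X_1,X_2$, which are independent $N(m_Y,2I)$ given $Y$. Let $J$ be the Bayes prediction from $X_1$. The Bhattacharyya bound gives

$$\mathbb P(Y=y,J=j)\le\sqrt{\pi_y\pi_j}\,e^{-\|m_y-m_j\|^2/16}.$$

Thus $\|m_J-m_Y\|^2\le16L$ except with probability $Ge^{-L}\le\epsilon$.

Set $\tilde X_2=(X_2+bm_J)/(1+b)$. Compare it with an ideal observation $X_2^\circ\sim N(m_Y,2(1+b)^{-2}I)$, independent of $X_1$ given $Y$. The pair $(X_1,X_2^\circ)$ has total precision $\{1+(1+b)^2\}/2\ge1+b$. Its Bayes rule therefore has error at most $\mathcal R_\pi((1+b)H)$.

Apply that rule to $(X_1,\tilde X_2)$. Given $(Y,X_1)$, the laws of $\tilde X_2$ and $X_2^\circ$ are Gaussian with a common covariance, at Mahalanobis distance $b\|m_J-m_Y\|/\sqrt2$. Outside the exceptional event, the Neyman–Pearson lemma shows that a conditional error $x$ grows to at most $\Phi(\Phi^{-1}(x)+b\sqrt{8L})$. This function is increasing and concave, so Jensen's inequality completes the proof. ■

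**Proof of Theorem 2.3:** For $\gamma\le1/4$ we have $(1-\gamma)^{-3}\le1+6\gamma$, and the modified model has distances at most $2\Delta$. Theorem 2.2 gives $R(\hat V;1+6\gamma)\le4R_d^*/\gamma+4\epsilon$. Apply Lemma A.2 with $b=6\gamma$. ■

### Lower bounds

We need a standard random coding bound (cf. [18]).

**Lemma A.3:** *Take $N$ equally likely groups with identity covariance and means $F\xi_1,\dots,F\xi_N$, where the $\xi_i$ are independent standard normal vectors. Define the capacity $\kappa=\frac12\log\det(I+FF^{\mathrm T})$. Let $h\ge\max(\kappa,\log N)$ and $g>0$. If $\kappa\ge\log N+g$, the expected Bayes error is at most $2e^{-g^2/(16h)}$. If $\kappa\le\log N-g$, the expected Bayes accuracy obeys the same bound.*

**Proof:** Let $Q=N(0,I+FF^{\mathrm T})$. Let $\iota$ be the log-likelihood ratio of the true group against $Q$, evaluated at the observation. If $s_i$ are the eigenvalues of $FF^{\mathrm T}$, then $\iota-\kappa$ is distributed as $\sum_i\sqrt{s_i/(1+s_i)}\,Z_iZ_i'$. For $|t|\le1$,

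$$\mathbb Ee^{t(\iota-\kappa)}=\prod_i\Big(1-\frac{t^2s_i}{1+s_i}\Big)^{-1/2}\le e^{t^2\kappa}.$$

Each tail of $\iota-\kappa$ beyond $g/2$ thus has probability at most $e^{-g^2/(16h)}$.

Thresholding the likelihood ratios at $Ne^{g/2}$ has expected error at most $\mathbb P(\iota\le\log N+g/2)+e^{-g/2}$. Conversely, decision regions have total $Q$-measure one. Every rule therefore has expected accuracy at most $\mathbb P(\iota>\log N-g/2)+e^{-g/2}$. Since $g\le h$, both claims follow. ■

A *block* is a random list of $N$ means. Let $\bar R(V;\lambda)$ be its expected Bayes error under equal priors. Norms in the next lemma are Mahalanobis norms.

**Lemma A.4:** *Suppose $N\le\sqrt G$ divides $G$, $pd\le G^{1/10}$, and each mean in a block has expected squared norm at most $\sqrt G$. Fix a vector $\omega$ of norm at most $\sqrt G$. Form an instance with equal priors from $G/N$ independent blocks, translating the $i$th by $4iG\omega$. With probability $1-o(1)$:*

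*(i) $\Delta\le G^3$, and $R(V)\ge\bar R(V;1)-G^{-1/10}$ for all $V$;*

*(ii) for a given $\lambda\in[1/2,1]$ and a given $V$ with $V^{\mathrm T}\Sigma_wV=I$ and $V^{\mathrm T}\omega=\pm e_1$, we have $R(V;\lambda)\le\bar R(V;\lambda)+G^{-1/10}$.*

**Proof:** By Markov's inequality, all untranslated means have norm at most $G$ with probability $1-o(1)$. This bounds $\Delta$. Normalize $V$ so that $U=\Sigma_w^{1/2}V$ is orthonormal. By the total variation bound for Gaussian shifts, each block error, and also its expectation, is $G$-Lipschitz in $U$.

There is a $G^{-2}$-net of these $U$ of size at most $(3G^2)^{pd}$. Hoeffding's inequality and a union bound show that the average block error is uniformly within $G^{-1/10}/2$ of $\bar R$.

Revealing the block can only reduce the error, which gives (i). In (ii), the first feature identifies the block except with probability $2e^{-G^2/4}$. ■

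Both reductions start from an instance of size $n$ and take $G$ to be the least power of two above $n^{100}$. Block sizes are powers of two. By the Lipschitz bound, rounding the means to $O(\log G)$ bits is harmless.

**Proof of Theorem 2.4(a):** A label cover instance is a bipartite graph in which each edge $(u,v)$ carries a map $\phi$ from the labels of $u$ to those of $v$. A labelling $a(\cdot)$ satisfies the edge if $\phi(a(u))=a(v)$. With at most $n$ vertices, edges and labels, it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies more than a fraction $1/\log n$ of the edges [19,20].

*Construction.* Let $q_u$ be the probability that $u$ is a random endpoint of a random edge, and discard isolated vertices. There is one coordinate $(u,a,t)$ for each vertex $u$, label $a$ and $1\le t\le d$. The matrix $\Sigma_w$ is diagonal, with entry $q_u$ at $(u,a,t)$. Put

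$$\ell=\lceil500\log(2/\epsilon)\rceil,\qquad \beta=\frac{\alpha}{100\ell},\qquad h_\eta=\frac{192\log\log G}{\eta^2}.$$

A *test* consists of a set $S$ of pairs $(u,a)$ and a precision $\eta\in[\beta,1/4]$. Its codebook has $N_\eta$ independent vectors, where $(1-\eta)h_\eta-1\le\log N_\eta\le(1-\eta)h_\eta$. Each vector has independent $N(0,2h_\eta/d)$ entries on $S\times\{1,\dots,d\}$ and zeros elsewhere.

Draw the following tests independently.

- *Normalization.* For every $j\ge0$ with $2^j\beta\le1/4$, draw $3^j\ell$ tests of precision $2^j\beta$. Each uses all labels of a vertex drawn from $q$.
- *Consistency* (cf. [21]). Draw $\ell$ tests of precision $\beta$. Each picks a random edge $(u,v)$ and a uniformly random set $A$ of labels of $v$. It uses $\phi^{-1}(A)$ at $u$ and $A^c$ at $v$.
- *Deletion.* Draw $\ell$ tests of precision $\beta$. Each picks a random edge $(u,v)$ and uses the labels of $v$, deleting each independently with probability $50\beta$.

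The block consists of all sums of one vector from each codebook. For $K$ large,

$$\log N\le\sum_{\rm tests}h_\eta\le6\ell h_\beta\le\tfrac12\log G.$$

Let $\omega$ be the indicator of the coordinates $(u_0,a,1)$, for one fixed vertex $u_0$ and all $a$. Since $q_u\ge1/(2n)$, Lemma A.4 applies.

*Satisfiable case.* Given a satisfying labelling, let the $t$th column of $V$ be the indicator of the coordinates $(u,a(u),t)$. Then $V^{\mathrm T}\Sigma_wV=I$ and $V^{\mathrm T}\omega=e_1$. Except with probability $50\beta\ell=\alpha/2$, every test contains exactly one pair $(u,a(u))$. Its projected codebook then consists of independent $N(0,(2h_\eta/d)I_d)$ vectors.

Decode each codebook by treating the others as noise. Averaged over those codebooks, they add Gaussian noise of variance at most $(\log G)/d$. At $\lambda=1-\alpha/K$, the capacity is at most $h_\eta$ and at least

$$h_\eta\Big(1-\frac\alpha K-\frac{2\log G}d\Big)\ge h_\eta(1-\beta/2).$$

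Lemma A.3 with $g=\eta h_\eta/2$ bounds each error by $2/\log^3G$. There are at most $\log G$ tests, so Lemma A.4 gives $R_d^*(1-\alpha/K)\le\alpha$.

*Unsatisfiable case.* Fix $V$ with $V^{\mathrm T}\Sigma_wV=I$, and put

$$x_u(a)=\frac1d\sum_t\|V_{(u,a,t)*}\|^2,\qquad \sigma_u=\sum_ax_u(a),\qquad x(S)=\sum_{(u,a)\in S}x_u(a).$$

Then $\sum_uq_u\sigma_u=1$. Say that a test *fails* if $x(S)\le1-2\eta$. The capacity of a test is at most $h_\eta x(S)$. If some test fails, reveal the vectors chosen from all other codebooks. Lemma A.3 then bounds the expected accuracy of the block by $2/\log^3G$.

It remains to show that some test fails with probability at least $1-e^{-\ell/100}\ge1-\epsilon/2$. This holds if, for some $j$, a normalization test of level $j$ fails with probability at least $3^{-j}/100$. Otherwise, for $u$ drawn from $q$,

$$\mathbb E(1-\sigma_u)_+\le2\beta+\sum_{j\ge0}\frac{2^{j+3}\beta\,3^{-j}}{100}\le3\beta .$$

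Since $\mathbb E\sigma_u=1$, we get $\mathbb E|\sigma_u-1|\le6\beta$. At least half of the edges therefore have $|\sigma_u-1|,|\sigma_v-1|\le24\beta$. Write $\phi x_u$ for the image of the measure $x_u$ under $\phi$. Each such edge falls into one of three cases.

1. $\|x_v\|_2^2\le\beta$. In a deletion test, $x(S)$ has mean at most $1-26\beta$ and variance at most $50\beta^2$. By Chebyshev's inequality, the test fails with probability at least $9/10$.

2. $\|\phi x_u-x_v\|_2\ge\sqrt\beta/2$. In a consistency test, $x(S)$ equals $(\sigma_u+\sigma_v)/2$ plus a Rademacher sum with coefficients $(\phi x_u-x_v)/2$. By symmetry and the Paley–Zygmund inequality, that sum is at most $-\sqrt\beta/8$ with probability at least $3/32$. Since $\sqrt\beta/8\ge26\beta$, the test then fails.

3. Neither holds. Then $\langle\phi x_u,x_v\rangle\ge\|x_v\|_2^2/2\ge\beta/2$. Drawing labels independently from $x_u/\sigma_u$ satisfies the edge with probability at least $\beta/3$.

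The third case covers a fraction at most $3/(\beta\log n)=o(1)$ of the edges. One of the first two therefore covers at least a fifth. Each test of the corresponding kind fails with probability at least $1/100$, and there are $\ell$ of them. Lemma A.4 now gives $R_d^*\ge1-\epsilon$. ■

**Proof of Theorem 2.4(b):** Given a family of triples on at most $n$ elements, it is NP-hard to distinguish two cases [22]. In the first, some $\pm1$ colouring leaves no triple monochromatic. In the second, every colouring leaves a fraction at least $4\gamma_0$ monochromatic, where $\gamma_0>0$ is an absolute constant.

*Construction.* Pick a random triple $\{i,j,k\}$, and let $a$ be uniform on $e_i,e_j,e_k$ and $e_i+e_j+e_k$. In the first case, the colouring $x$ satisfies $|a^{\mathrm T}x|=1$ always. In the second case,

$$\mathbb E(|a^{\mathrm T}x|-r)^2\ge\gamma_0r^2\quad\text{for all real vectors }x\text{ and all }r\ge0.\tag{A4}$$

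Indeed, on a triple where $x$ has constant sign, the first three deviations $|a^{\mathrm T}x|-r$ minus the fourth sum to $-2r$. Their squares thus sum to at least $r^2$.

Let $\Sigma_w=I_d\otimes\mathbb Eaa^{\mathrm T}$, which is positive definite once unused elements are discarded. Put

$$c_1=2^{-16}\gamma_0,\qquad s=\min\Big\{\frac{c_1}2,\frac{\log G}d\Big\},\qquad g=c_1s^2d,\qquad \kappa_0=\frac d2\log(1+s).$$

Then $g\to\infty$ and $g^2/(sd)\asymp\tau$. Choose $\log N\in[\kappa_0-2g,\kappa_0-g]$.

To form a block, draw independent copies $a_1,\dots,a_d$ of $a$. Then draw $N$ means $\sqrt s(\xi_1a_1,\dots,\xi_da_d)$, each with a fresh standard normal $\xi$. Lemma A.4 applies with $\omega=(e_1,0,\dots,0)$.

*First case.* The matrix $V=I_d\otimes x$ satisfies $V^{\mathrm T}\Sigma_wV=I$ and $V^{\mathrm T}\omega=\pm e_1$, and it has capacity $\kappa_0$. Since $\tau\le\log G$, Lemmas A.3 and A.4 give $R_d^*\le e^{-c\tau}$.

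*Second case.* Fix $V$ with $V^{\mathrm T}\Sigma_wV=I$, and let $V_1,\dots,V_d$ be its row blocks. The vectors $\zeta_t=V_t^{\mathrm T}a_t$ are independent, and $S=\sum_t\zeta_t\zeta_t^{\mathrm T}$ has mean $I_d$. The capacity is $\kappa=\frac12\log\det(I+sS)$. We claim that

$$\mathbb E\kappa\le\kappa_0-4g,\qquad \mathrm{Var}(\kappa)\le sd/4.\tag{A5}$$

Given (A5), Chebyshev's inequality yields $\kappa\le\log N-g$ except with probability $C/\tau$. Lemmas A.3 and A.4 then give $R_d^*\ge1-C/\tau$.

Deleting $\zeta_t$ changes $2\kappa$ by at most $\log(1+s\|\zeta_t\|^2)\le\sqrt s\|\zeta_t\|$. The variance bound follows from the Efron–Stein inequality.

For the mean, put $\zeta_t'=\zeta_t1\{\|\zeta_t\|\le2\}$ and define

$$K_t=\mathbb E\zeta_t'\zeta_t'^{\mathrm T},\qquad v_t=\mathbb E\|\zeta_t'\zeta_t'^{\mathrm T}-K_t\|_F^2,\qquad b_t=\mathbb E\|\zeta_t-\zeta_t'\|^2.$$

Let $S'=\sum_t\zeta_t'\zeta_t'^{\mathrm T}$, $v=\sum_tv_t\le4d$ and $b=\sum_tb_t\le d$. Expanding around $\mathbb ES'\preceq I$ gives

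$$\mathbb E\,\mathrm{Tr}\,S'=d-b,\qquad \mathbb E\,\mathrm{Tr}\,S'^2\ge d-2b+v,\qquad \mathbb E\,\mathrm{Tr}\,S'^3\le d+7v\le29d.$$

Apply $\log(1+y)\le y-y^2/2+y^3/3$ to the eigenvalues of $sS'$. Each omitted vector adds to the log-determinant at most $\log(1+s\|\zeta_t\|^2)\le\frac14\|\zeta_t\|^2\log(1+4s)$. Together these give

$$2\mathbb E\kappa\le d\Big(s-\frac{s^2}2\Big)-\frac{s^2}2(v+2b)+16s^3d.\tag{A6}$$

Let $k_t=\mathbb E\|\zeta_t\|^2$. We show that $v_t+b_t\ge\gamma_0k_t/1024$ whenever $k_t\ge1/2$. If $k_t\ge8$, this follows from $b_t\ge k_t-4$. Otherwise it suffices to prove $v_t+b_t\ge\gamma_0/128$, and we may assume $b_t\le1/4$ and $v_t\le1/32$.

Let $(r^2,u)$ be the leading eigenpair of $K_t$, with $r\ge0$. We have $\mathrm{Tr}K_t\ge1/4$ and $v_t\ge\mathrm{Tr}K_t\,(\mathrm{Tr}K_t-r^2)$, so $r^2\ge1/8$. Also,

$$v_t\ge\mathbb E\{(u^{\mathrm T}\zeta_t')^2-r^2\}^2\ge r^2\,\mathbb E(|u^{\mathrm T}\zeta_t'|-r)^2.$$

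Applying (A4) to $x=V_tu$ gives

$$\gamma_0/8\le\mathbb E(|u^{\mathrm T}\zeta_t|-r)^2\le16v_t+2b_t,$$

as required. Since $\sum_tk_t=d$, we obtain $v+b\ge\gamma_0d/2048$. Substituting in (A6) proves (A5). ■

### Remaining proofs

**Proof of Corollary 2.5:** The hard statements follow from Theorem 2.4. For the easy ones, apply Theorem 2.3 with $\epsilon=1/G$ and $\gamma=\max(16L/d,L^{-1/2})$. Then $L\asymp\log G$ and $\gamma^2L\le C(1+\log^3G/d^2)$. Cauchy–Schwarz gives $\Phi(\Phi^{-1}(x)+t)\le e^{t^2/2}\sqrt x$. Hence

$$R(\hat V)\le Ce^{C\log^3G/d^2}\big(\alpha\sqrt{\log G}+G^{-1}\big)^{1/2}+G^{-1},$$

which tends to zero in both cases. ■

**Proof of Proposition 2.6:** Normalize so that $B^{\mathrm T}\Sigma_wB=I_r$ and $A^{\mathrm T}A=I_d$. We may assume $n_0$ exceeds a large constant. Standard Gaussian matrix bounds hold with the stated probability: the $r\times G$ matrix of errors in the means has operator norm at most $C\sqrt{G/n_0}$, and the pooled covariance is within $C/\sqrt{n_0}$ of $I_r$.

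After multiplication by $A^{\mathrm T}$, the fitted and true joint laws have Kullback–Leibler divergence at most $Cd/n_0$. Pinsker's inequality gives the first bound.

Let $\Pi$ project onto the columns of $\Sigma_w^{1/2}B$, so that $D(B)=\mathbb E\|(I-\Pi)\nu_Y\|^2$. Let $U$ be an optimal orthonormal basis in whitened coordinates. The features $U^{\mathrm T}\Pi(\nu_Y+Z)$ are functions of $B^{\mathrm T}X$, and their noise covariance is at most $I_d$. Add independent noise to make it $I_d$. The resulting joint law with $Y$ is within total variation $\sqrt{D(B)}$ of that of $U^{\mathrm T}(\nu_Y+Z)$. This gives the second bound. ■

**Proof of Proposition 4.1:** Take $\Sigma_w=I_{2d}$, and let $P_1,P_2$ project onto the two halves of the coordinates. Put $\alpha=\frac12(\log G)^{-a}$. The first family has $N_1=d^2$ equally likely groups of total mass $1-\alpha$. The second has $N_2=G-N_1$ equally likely groups of total mass $\alpha$. Draw the means of family $i$ from $N(0,(2h_i/d)P_i)$, where

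$$h_1=200\log N_1,\qquad h_2=\{1+(\log G)^{-1/4}\}\log N_2 .$$

With probability $1-o(1)$, we have $\Delta\le G$ and the following properties. Since $N_i/d\to\infty$, the second moment matrix of the means in family $i$ is at most $(1+o(1))(2h_i/d)P_i$. By Lemma A.3 and Markov's inequality, $P_1$ classifies the first family with error at most $\alpha$, and $P_2$ classifies the second with error $o(1)$.

Thus $R_d^*\le2\alpha$. By Fano's inequality, $P_2$ carries information at least $(1-o(1))\alpha h_2$.

For a projection $P$ of rank $d$, put $x=\mathrm{Tr}(PP_1)/d$. Its information is at most

$$\tfrac12\mathbb E\|P\mu_Y\|^2\le(1+o(1))\{h_1x+\alpha h_2(1-x)\}.$$

Since $h_1=o(\alpha h_2)$, every maximizer has $x=o(1)$. Its information within the first family is then $o(\log N_1)$, and Fano's inequality gives error $1-o(1)$. ■
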